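# Distributed and Parallel Low-Diameter Decompositions of Minor-Free Graphs with Quality Independent of $n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give randomized algorithms for low-diameter decompositions of undirected $K_r$-minor-free graphs with polynomially bounded positive integer edge lengths. Given $\mathcal D>0$, they partition the graph into clusters of diameter at most $\mathcal D$ and cut an edge of length $\ell$ with probability $O(\alpha\ell/\mathcal D)$. For strong diameter we obtain $\alpha=\min\{r,\log r+\log\log n\}$, and $\alpha=\log(g+2)$ on graphs of Euler genus $g$. For weak diameter we obtain $\alpha=\log r$. The last two bounds are optimal. For each fixed $r$, the first bound replaces the $O(\log\log n)$ of Dou, Götte, Hillebrandt, Scheideler, and Werthmann [ITCS '25] by a constant.

The algorithms use $\mathrm{poly}(r,\log n)$ approximate shortest path computations and aggregations, or $\mathrm{poly}(g,\log n)$ for the genus bound, and need no embedding. If $r$, respectively $g$, is at most polylogarithmic in $n$, they take $\tilde O(1)$ depth and $\tilde O(n)$ work in the PRAM, $\tilde O(1)$ rounds in HYBRID, and $\tilde O(\mathrm{HD})$ rounds in CONGEST, where $\mathrm{HD}$ is the hop diameter.

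The main step is to make the sequential cop decomposition finish in $\mathrm{poly}(r,\log n)$ parallel steps. We add one random path to each skeleton and occasionally delete a few edges.

## 1 Introduction

A low-diameter decomposition splits a weighted graph $G=(V,E,\ell)$ into clusters of bounded diameter while rarely separating the endpoints of a short edge. The *strong* diameter of a cluster $K$ is the diameter of $G[K]$. Its *weak* diameter is the largest distance in $G$ between two nodes of $K$. An edge is *cut* if some cluster contains exactly one of its endpoints.

**Definition 1 (LDD).** A strong (weak) *low-diameter decomposition* with diameter $\mathcal D$ and quality $\alpha$ is a random partition of $V$ such that:

1. Every cluster has strong (weak) diameter at most $\mathcal D$.
2. Every edge $e$ is cut with probability $O(\alpha\ell_e/\mathcal D)$.

A *low-diameter clustering* (LDC) is a random family of disjoint clusters with the same two properties, in which each node is clustered with probability at least $1/3$.

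Constant-degree expanders on $N$ nodes require quality $\Omega(\log N)$, even for weak diameter [Bar96]. They exclude $K_{N+1}$ as a minor and have Euler genus $O(N)$. Hence no bound can be better than $O(\log r)$ for $K_r$-minor-free graphs, or $O(\log g)$ for Euler genus $g$. We ask how close fast parallel and distributed algorithms can get to these limits.

### 1.1 Applications of LDDs

LDDs supply the dividing step in constructions of tree embeddings [Bar96], light spanners [FN22], and sparse cuts [KPR93]. The quality of the LDD typically enters the guarantee of the application as a factor. A quality that grows with $n$ therefore loses the constant-factor guarantees that minor-free graphs otherwise allow.

### 1.2 The Model of Computation

We use the meta-model of Dou et al. [DGH+25], which has two kinds of *operations*.

- A *minor aggregation* computes a sum, minimum, or similar function of $\tilde O(1)$-bit values in each of a family of disjoint connected subgraphs. We also count a round of messages between neighbors as an aggregation.
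- A *$(1+\epsilon')$-approximate SetSSP* computes a forest of approximate shortest paths to a source set, and each node learns the length of its path. It may run on a reweighted subgraph with an added virtual source. We use $\epsilon'=\Theta(1/\log^2n)$.

With high probability, an operation takes $\tilde O(1)$ depth and near-linear work in the PRAM, and $\tilde O(1)$ rounds in HYBRID. In CONGEST it takes $\mathrm{poly}(r)\cdot\tilde O(\mathrm{HD})$ rounds on a $K_r$-minor-free network [RGH+22, GH21, Sch23]; see [DGH+25, Section 1.2]. Subtree sums in a rooted forest take $\tilde O(1)$ operations [GZ22]. The notation $\tilde O$ hides only factors polylogarithmic in $n$.

Throughout, graphs are undirected, $n\ge3$, and input lengths are integers in $[1,n^{O(1)}]$. The nodes know $n$, $\mathcal D$, and $r$ or $g$. We keep the same $n$ when we pass to subgraphs. We may assume $3\le r\le n^{O(1)}$ and $g\le n^2$. We may also assume $34\le\mathcal D\le n^{O(1)}$, since otherwise singletons or connected components solve the problem. Random variables are treated as reals. Sampling them with $O(\log n)$ bits causes inverse polynomial errors, which are negligible against $\ell_e/\mathcal D$.

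### 1.3 Related Work

Klein, Plotkin, and Rao [KPR93] gave the first LDDs for minor-free graphs, and Fakcharoenphol and Talwar [FT03] improved their quality to $O(r^2)$. This method uses only $O(r)$ rounds of shortest paths, but it gives weak diameter.

Later bounds rest on the *cop decomposition* of Abraham, Gavoille, Gupta, Neiman, and Talwar [AGG+19]. They obtained weak quality $O(r)$, strong quality $O(r^2)$, and strong quality $O(\log g)$ for genus $g$. Filtser [Fil19] obtained strong quality $O(r)$. Conroy and Filtser [CF25] obtained weak quality $O(\log r)$, building on [CCL+24, FFI+24]. These constructions also keep whole balls together, which we do not require. They are sequential, and their recursion can have polynomial depth.

The CONGEST algorithms of [CS22, Cha23] treat unweighted minor-free graphs in time polynomial in $\mathcal D$. Włodarczyk [Wło26] recently computed shortest path decompositions of polylogarithmic depth in near-linear sequential time for fixed $r$.

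The closest work is [DGH+25]. It achieves strong quality $O(\log\log n)$ with $\tilde O(1)$ operations on universally $k$-path separable graphs with $k\in\tilde O(1)$. This covers every fixed excluded minor [AG06]. The factor $\log\log n$ arises because an edge is at risk on each of $\Theta(\log n)$ recursion levels.

### 1.4 Our Contribution and the Structure of the Paper

Our first theorem removes the dependence on $n$.

**Theorem 1 (Strong LDDs for Minor-Free Graphs).** For every $K_r$-minor-free graph and every $\mathcal D>0$, a strong LDD with diameter $\mathcal D$ and quality $O(\min\{r,\ \log r+\log\log n\})$ can be computed with $\tilde O(r^5)$ operations.

Universally $k$-path separable graphs exclude $K_{4k+1}$ as a minor ([DG10]; see [DGH+25, Section 1.2]). For $k\in\tilde O(1)$, Theorem 1 thus improves the quality $O(\log\log n)$ to $O(\min\{k,\log\log n\})$ and still uses $\tilde O(1)$ operations. The same algorithm gives an optimal bound on surfaces.

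**Theorem 2 (Strong LDDs for Bounded Genus).** For every graph of Euler genus at most $g$ and every $\mathcal D>0$, a strong LDD with diameter $\mathcal D$ and quality $O(\log(g+2))$ can be computed with $\tilde O((g+1)^5)$ operations. No embedding is needed.

For weak diameter we reach the optimum for every $r$.

**Theorem 3 (Weak LDDs for Minor-Free Graphs).** For every $K_r$-minor-free graph and every $\mathcal D>0$, a weak LDD with diameter $\mathcal D$ and quality $O(\log r)$ can be computed with $\tilde O(r^5)$ operations.

These theorems attain the cutting probabilities of the sequential algorithms in [Fil19], [AGG+19], and [CF25], respectively. Theorem 1 is optimal when $r=O(1)$ or $r\ge\log^{\Omega(1)}n$. Between these ranges, we do not prove strong quality $O(\log r)$.

Section 2 provides the clustering tools. Section 3 presents the main technical result, a shallow cop decomposition. Section 4 derives the three theorems. The appendices contain the full analyses.

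## 2 LDDs from Sparse Families of Sites

Fix $\epsilon=1/(c\ln n)$ for a sufficiently large constant $c$. We use the following result of Rozhoň ⓡ Haeupler ⓡ Martinsson ⓡ Grunau ⓡ Zuzic, applied with the set $S$ merged into one virtual source.

**Lemma 1 (Strong Distances [RHM+23, Theorem 1.10]).** Let $H$ have lengths in $[1,n^{O(1)}]$, and let $S\subseteq V(H)$. With $O(\log n)$ SetSSP computations of accuracy $\Theta(\epsilon/\log n)$, one can compute a function $f\ge 0$ that vanishes on $S$ and has the following properties on the components that meet $S$:

1. $|f(u)-f(v)|\le(1+\epsilon)\,d_H(u,v)$ for all $u,v$.
2. Every $v\notin S$ has a neighbor $p$, its *parent*, with $f(p)\le f(v)-\ell_{pv}$.

We call $f$ a *strong distance* from $S$ and put $f=\infty$ on all other components.

### 2.1 LDCs from Sites

The next lemma extends the generic clustering theorem of [DGH+25] from single centers to sets. Its method, random shifts followed by shrinking and blurring, is due to [MPX13, BEL20, DGH+25].

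**Lemma 2 (Clustering Around Sites).** Let $A_1,A_2,\dots$ be disjoint node sets of a graph $H$, called *sites*. Let $\sigma\ge1$, $0\le\rho\le3\sigma$, and $\tau\ge2$. Suppose that every node has a site within distance $\rho$ and at most $\tau$ sites within distance $\rho+\sigma$. Then there are random disjoint clusters $K_1,K_2,\dots$ such that:

1. Every node of $K_i$ has a path of length at most $2\rho+3\sigma$ inside $K_i$ to a node of $A_i$.
2. An edge of length $\ell$ is cut with probability $O(\ell\log\tau/\sigma)$.
3. Every node is clustered with probability at least $1/2$.

The clusters can be computed with $\tilde O(1)$ operations once the nodes of each site share an identifier and an independent random number.

The proof is in Appendix A.

### 2.2 LDDs from LDCs

**Lemma 3 (Folklore).** Suppose an algorithm computes a strong (weak) LDC of diameter $\mathcal D\le n^{O(1)}$ and quality $\alpha\ge1$ on every induced subgraph of $G$. Then $O(\log n)$ runs give a strong (weak) LDD of $G$ with diameter $\mathcal D$ and quality $O(\alpha)$.

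*Proof.* Run the algorithm repeatedly on the unclustered nodes, and finally turn the remaining nodes into singletons. Both endpoints of an edge $e$ are unclustered after $i$ runs with probability at most $(2/3)^i$. So the runs cut $e$ with probability $\sum_i(2/3)^i\,O(\alpha\ell_e/\mathcal D)$. After $O(\log n)$ runs, the probability that $e$ is still present is below $1/\mathcal D$. ∎

If every node is its own site, with $\rho=0$ and $\tau=n$, Lemmas 2 and 3 give a strong LDD of quality $O(\log n)$ for any graph. This is the result of [DGH+25] for general graphs, and we call it the *general LDD*.

## 3 Shallow Cop Decompositions from Approximate Shortest Paths

We first record the properties of the cop decomposition of [AGG+19] that we need. In a rooted forest, every element counts as its own ancestor, and *higher* means closer to the root.

**Definition 2 (Cop Decomposition).** A *cop decomposition* of a graph $G'$ at scale $\delta$ partitions its nodes into *supernodes*, which are arranged in a rooted forest. Let $\mathrm{dom}(X)$ be the subgraph induced by a supernode $X$ and its descendants. Each $X$ has a *net* $N(X)\subseteq X$ and a set $\mathrm{bag}(X)$ of at most $r-1$ ancestors, including $X$. They satisfy:

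- **(C1)** Every edge leaving $\mathrm{dom}(X)$ ends in a member of $\mathrm{bag}(X)$. If $X$ has parent $X'$, then $\mathrm{bag}(X)\setminus\{X\}\subseteq\mathrm{bag}(X')$.
- **(C2)** Every node of $X$ is within distance $3\delta$ of $N(X)$ in $G'[X]$.
- **(C3)** For $R\ge\delta$, every ball of radius $R$ in $\mathrm{dom}(X)$ contains at most $6rR/\delta$ nodes of $N(X)$.

To treat Theorems 1 and 2 together, we call a graph *$(s,h)$-tame* if, in each of its minors, at most $h$ vertices lie in cliques of size $s+2$. This property passes to subgraphs. Every $K_r$-minor-free graph is $(r,0)$-tame.

**Theorem 4 (Shallow Cop Decomposition).** Let $G$ be $K_r$-minor-free and $(s,h)$-tame for known $s\ge1$ and $h\ge0$, and let $1\le\delta\le n^{O(1)}$. For a suitable $L=\Theta(r^4\log^4n)$, put
$$B=\min\{\ln L,\ 24s+4\ln(r(h+1))\}.$$
There is an algorithm with $\tilde O(r^5)$ operations that succeeds with probability at least $1-1/n$. On success, it returns a spanning subgraph $G'$ and a cop decomposition of $G'$ at scale $\delta$ and of depth at most $L$. Every node learns the bags of all ancestors of its supernode. For each edge $e$:

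1. $\Pr[\text{success and }e\notin G']\le\ell_e/\delta$.
2. $\Pr[\text{success and }e\in G'\text{ joins two supernodes}]\le56B\ell_e/\delta$.

### 3.1 The Algorithm

We write $\mathsf{Texp}(b,\sigma)$ for the distribution on $[0,\sigma]$ with density $\kappa be^{-by}$, where $\kappa=1/(1-e^{-b\sigma})$.

Let $P=\lfloor\log_2n\rfloor+1$. Choose $\Delta=\Theta(\delta\log^2n)$ so that the general LDD with diameter $\Delta$ cuts an edge of length $\ell$ with probability at most $\ell/(P\delta)$. Set
$$\Lambda=8(4\Delta/\delta+1)\ln n,\qquad T=\lceil2r^4(2\Lambda+1)\rceil,\qquad L=PT,\qquad b=B/\delta .$$
Since $L\le n^{O(1)}$, we can choose $\epsilon$ so that $\epsilon\le1/\ln L\le1/B$. Note also that $B\ge2$, and hence $1\le\kappa\le2$ for $\mathsf{Texp}(b,\delta)$.

The algorithm maintains a *residual graph*, initially $G$. For a component $C$ of this graph, let $\mathcal N(C)$ be the set of supernodes joined to $C$ by an edge that has not been deleted. One *iteration* performs the following steps in all components $C$ in parallel.

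**(Step 1) Choose two random nodes.** Pick $x,y\in C$ independently and uniformly.

**(Step 2) Build a skeleton.** Compute a strong distance $f_0$ from $x$ in $C$. For each member of $\mathcal N(C)$, select one node of $C$ joined to it by an undeleted edge. The *skeleton* $S$ is the union of the parent paths to $x$ from $y$ and from the selected nodes.

**(Step 3) Carve a supernode.** Compute a strong distance $f$ from $S$ in $C$. Then draw $Y\sim\mathsf{Texp}(b,\delta)$ and move $X=\{v\in C:f(v)\le\delta+Y\}$ out of the residual graph. Put $\mathrm{bag}(X)=\mathcal N(C)\cup\{X\}$. The parent of $X$ is the supernode carved in the previous iteration from the component that contained $C$.

A *phase* consists of $T$ iterations followed by a *split*. The split computes a general LDD of the residual graph with diameter $\Delta$ and *deletes* the edges that it cuts. The algorithm runs $P$ phases and succeeds if no node remains. The graph $G'$ consists of all edges that were never deleted.

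### 3.2 Why the Recursion Is Shallow

Dou et al. also alternate random paths with coarse splits. They show that their paths cover an existing path separator. We instead argue directly from the excluded minor, and our paths are part of the cop skeletons, so every component keeps fewer than $r$ neighbors.

Suppose a large set of nodes stays close together throughout a phase. A node that survives the phase was rarely likely to be near the sampled path. Therefore paths sampled from different iterations are unlikely to meet. Enough disjoint paths then form a $K_r$ minor.

**Lemma 4 (Progress).** With probability at least $1-1/n$, every phase replaces each component $C$ by components with at most $|C|/2$ nodes.

### 3.3 Why Few Edges Are Cut

If $v$ is present in iteration $t$, let $\xi_t=f(v)-\delta$, so that $v$ is removed exactly if $Y\ge\xi_t$. Write $\xi^+=\max\{\xi,0\}$. Define the *risk* $w_t(v)=e^{-b\xi_t^+}$ if $v$ is present and $\xi_t\le\delta$, and $w_t(v)=0$ otherwise.

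**Lemma 5 (Total Risk).** Every node $v$ satisfies $\mathbf E\big[\sum_tw_t(v)\big]\le7$.

The proof adapts the exponential potential of [AGG+19]. We attach the potential to explicit paths from $v$ to neighboring supernodes. This lets it tolerate approximate distances and the deletions made by the splits.

Appendix B proves both lemmas and Theorem 4.

## 4 Low-Diameter Decompositions for Minor-Free Graphs

By Lemma 3, it suffices to construct LDCs. Both constructions run Theorem 4 and then Lemma 2. If the first of these fails, we return no clusters and so cut no edges. Each node is therefore clustered with probability at least $(1-1/n)/2\ge1/3$.

### 4.1 Strong Diameter

As in [Fil19, DGH+25], we refine each supernode around its net. Let $\delta=\mathcal D/18$. Apply Lemma 2 to the disjoint union of the graphs $G'[X]$, with every net node as a site. By (C2) and (C3), we may take $\rho=3\delta$, $\sigma=\delta$, and $\tau=24r$. Every cluster has strong diameter at most $2\cdot9\delta=\mathcal D$.

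A cut edge was deleted, joins two supernodes, or was cut by Lemma 2. The quality is thus $O(B+\log r)=O(B)$.

*Proof of Theorem 1.* Take $(s,h)=(r,0)$. Then $B=O(\min\{r,\log r+\log\log n\})$. ∎

*Proof of Theorem 2.* Every minor of $G$ has Euler genus at most $g$. In such a minor, let $Q$ be the union of all cliques of size $8$. If $Q$ has $q>0$ vertices, its minimum degree is at least $7$. Euler's formula gives $7q/2\le3q-6+3g$, and so $q\le6g$. Hence $G$ is $(6,6g)$-tame and excludes $K_r$ for $r=6g+8$. These values give $B=O(\log(g+2))$. ∎

### 4.2 Weak Diameter

For quality $O(\log r)$ we cannot afford to cut all edges between supernodes, so we lengthen them instead. This takes the place of the buffer property of [CCL+24]. The positions below are modeled on the separator supernodes of [CF25, FFI+24], where each level of recursion takes one member out of every bag.

Run Theorem 4 with $\delta=\mathcal D/34$ and $(s,h)=(r,0)$, so that $B=O(r)$.

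**(Step 1) Lengthen edges.** Obtain $G^+$ from $G'$ by adding $\delta/B$ to the length of each edge between two supernodes. Properties (C1)–(C3) remain true. All distances in this subsection refer to $G^+$.

**(Step 2) Assign positions.** Each supernode $X$ receives a stack of disjoint sets of supernodes. Start with the stack $(O_1,\dots,O_k)$ of its parent, or with the empty stack at a root. Let $j$ be the least index with $O_j\cap\mathrm{bag}(X)=\emptyset$, or $j=k+1$ if there is none. Define
$$\mathrm{pos}(X)=j,\qquad O(X)=\mathrm{bag}(X)\setminus(O_1\cup\dots\cup O_{j-1}).$$
The stack of $X$ is $(O_1,\dots,O_{j-1},O(X))$.

**(Step 3) Choose centers.** For $u\in\mathrm{dom}(X)$, let $d_X(u)$ be the distance from $u$ to $N(X)$ in $\mathrm{dom}(X)$. A SetSSP gives a path of length $f_X(u)\le1.1\,d_X(u)$. Let $\mathrm{lo}(u)$ be the highest $X$ with $f_X(u)\le6\delta$, and let $\mathrm{hi}(u)$ be the highest $X$ with $f_X(u)\le9\delta$. Both exist by (C2).

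Let $J(u)$ be a supernode of least position on the forest path from $\mathrm{hi}(u)$ to $\mathrm{lo}(u)$. Let $X(u)\in\mathrm{bag}(J(u))$ minimize $f_X(u)$. The *center* $c(u)\in N(X(u))$ is the endpoint of the corresponding path.

**Lemma 6 (Few Centers).** Every node $u$ is within distance $14\delta$ of $c(u)$. The nodes of any ball of radius $\delta$ have $O(r^4)$ different centers.

The proof is in Appendix C.

*Proof of Theorem 3.* Apply Lemma 2 to $G^+$. The sites are the nonempty sets $c^{-1}(x)$, and we take $\rho=0$, $\sigma=\delta$, and $\tau=O(r^4)$. All nodes of a cluster lie within $3\delta+14\delta$ of one center. Distances in $G$ are no larger, so the weak diameter is at most $34\delta=\mathcal D$.

An edge $e$ is deleted with probability at most $\ell_e/\delta$. The expected length added to it in Step 1 is at most $(\delta/B)\cdot56B\ell_e/\delta=56\ell_e$. The bound of Lemma 2 is linear in the length, so $e$ is cut with probability $O(\ell_e\log r/\delta)$.

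Step 2 is local, because each node knows the bags of its ancestors. The domains of supernodes of equal depth are disjoint, so Step 3 needs one SetSSP for each of the $L$ depths. With $\tilde O(L)$ aggregations on the resulting forests, every center sends its identifier and a random number to its site. ∎

## Appendix A: Full Analysis of Lemma 2

For $Y\sim\mathsf{Texp}(b,\sigma)$, $\theta\le\sigma$, and $m\ge0$, integration gives
$$\Pr[Y\ge\theta]=\kappa\big(e^{-b\theta^+}-e^{-b\sigma}\big),\qquad \Pr[\theta\le Y\le\theta+m]\le\kappa bm\,e^{-b\theta^+}.\tag{1}$$
Both probabilities vanish for $\theta>\sigma$. In particular, $\Pr[Y\ge\theta]\le\kappa e^{-b\theta}$ for every real $\theta$.

### A.1 Algorithm Description

We may assume $\tau\le n$. In this appendix, let $b=\ln(2\tau)/\sigma$ and $\eta=1/(28b)$. Our choice of $\epsilon$ ensures $\epsilon(\rho+2\sigma)\le\eta\le\sigma$.

**(Step 1) Label the nodes.** Each site draws $Y_i\sim\mathsf{Texp}(b,\sigma)$. Join a virtual source to all nodes of $A_i$ by edges of length $2\sigma-Y_i$, and run a SetSSP. A node gets label $i$ if its path leaves the source through $A_i$.

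**(Step 2) Find active nodes.** Let $d^*(v)$ be the distance from $v$ to the nearest node with another label. Approximate it by one SetSSP, in which each edge between different labels is redirected from both endpoints to a virtual source. Call $v$ *active* if its estimate exceeds $2\eta$. Then active nodes have $d^*>1.5\eta$, and all nodes with $d^*>2\eta$ are active.

**(Step 3) Find inner nodes.** Keep only active nodes and edges between equal labels. Run a SetSSP from the nodes that belong to the site named by their label. A node is *inner* if its path has length at most $2(\rho+\sigma)$.

**(Step 4) Blur.** Compute a strong distance $f$ from the inner nodes in $H$, and draw $U$ uniformly from $[0,\eta]$. The cluster $K_i$ consists of the nodes with label $i$ and $f\le U$.

These steps take $\tilde O(1)$ operations.

### A.2 Analysis

**Radius.** The parent path of a clustered node has length at most $\eta$, satisfies $f\le U$ throughout, and ends at an inner node. That node is active, so the whole path has one label $i$. The path from Step 3 continues through inner nodes of label $i$ to $A_i$. The total length is at most $2\rho+3\sigma$.

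**Cutting probability.** We show the bound $2\ell/\eta$, which is trivial for $\ell\ge\eta/2$. If a shorter edge has a clustered endpoint, then both endpoints are within $1.5\eta$ of an inner node and have the same label. The edge is then cut only if $U$ falls between the values of $f$ at its endpoints. This has probability at most $(1+\epsilon)\ell/\eta$.

**Clustering probability.** Put $a_i(v)=2\sigma-Y_i+d(v,A_i)$. The site minimizing $a_i(v)$ *wins* at $v$, and its *margin* is the gap to the next smallest value. Since $\min_ia_i(v)\le\rho+2\sigma$, only the at most $\tau$ sites within distance $\rho+\sigma$ can win. Moreover, if $v$ has label $j$, then
$$a_j(v)\le(1+\epsilon)\min_ia_i(v)\le\min_ia_i(v)+\eta.\tag{2}$$

Fix all shifts except $Y_i$. Up to ties, site $i$ wins at $v$ exactly if $Y_i\ge\theta$ for some threshold $\theta$. It wins with margin at most $7\eta$ exactly if $\theta\le Y_i\le\theta+7\eta$. By (1), the latter has probability at most $7\eta b\,(\Pr[Y_i\ge\theta]+\kappa e^{-b\sigma})$. We average over the other shifts and sum over the possible winners. The margin at $v$ is thus at most $7\eta$ with probability at most
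$$7\eta b\,(1+\tau\kappa e^{-b\sigma})\le14\eta b=1/2 .$$

Now suppose $i$ wins at $v$ with a larger margin. By the triangle inequality, the margin of $i$ exceeds $7\eta$ on every node of a shortest path from $v$ to $A_i$. It exceeds $\eta$ on every node within distance $3\eta$ of this path. By (2), all these nodes have label $i$, so the path is active. Its length is at most $\rho+\sigma$. Hence $v$ is inner, and therefore clustered. ∎

## Appendix B: Full Analysis of Theorem 4

### B.1 Structure and Complexity

Every supernode is connected, since it contains its skeleton and the parent paths of $f$.

We claim that the members of $\mathcal N(C)$ are always pairwise adjacent. The new supernode $X$ is adjacent to all of them by Step 2. Each component $C'$ of $C\setminus X$ has $\mathcal N(C')\subseteq\mathcal N(C)\cup\{X\}$, and a split can only shrink these sets. The claim follows by induction. Contracting $C$ as well gives a clique minor of size $|\mathcal N(C)|+1$, so $|\mathcal N(C)|\le r-2$.

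Call an iteration *exceptional* for $C$ if $|\mathcal N(C)|>s$. In that case, contracting all supernodes puts $X$ into a clique of size $s+2$. By tameness, each node sees at most $h$ exceptional iterations.

On success, $\mathrm{dom}(X)$ has the same nodes as the component $C$ from which $X$ was carved, and a subset of its edges. The inclusion above shows that bags consist of ancestors, and it gives (C1).

Define the *class* of a skeleton node $w$ as $\lfloor f_0(w)/\delta\rfloor$. Let $N(X)$ contain $x$ and every skeleton node whose class differs from that of its parent. Each skeleton node reaches $N(X)$ along the skeleton within distance $\delta$. Each node of $X$ reaches the skeleton inside $X$ within distance $2\delta$. This proves (C2).

On a ball of radius $R$ in $C$, the function $f_0$ varies by at most $4R$. The ball therefore meets at most $4R/\delta+2$ classes. The skeleton consists of at most $r-1$ parent paths, and each has at most one net node per class. This proves (C3).

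An iteration uses Lemma 1 twice. It needs $O(r)$ aggregations to list $\mathcal N(C)$ and select nodes, and one subtree sum to mark the skeleton. With the $P$ splits, the total is $\tilde O(rL)=\tilde O(r^5)$ operations.

### B.2 Progress (Proof of Lemma 4)

Let $p_t(z)$ be the probability that node $z$ is removed in iteration $t$, given the history before that iteration. Since $(1-p)e^p\le1$, the sequence
$$\mathbf 1[z\text{ is present after iteration }t]\cdot\exp\Big(\sum_{i\le t}p_i(z)\Big)$$
is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it ever reaches $n^2$ with probability at most $n^{-2}$. So with probability at least $1-1/n$, for all $z$ and $t$,
$$z\text{ is present after iteration }t\quad\Longrightarrow\quad\sum_{i\le t}p_i(z)\le2\ln n.\tag{3}$$

Fix an execution that satisfies (3). Consider a phase, and number its iterations $1,\dots,T$. Let $H_t$ be the residual graph before iteration $t$, and let $H_{T+1}$ be the residual graph before the split. Let $C$ be a component of $H_1$.

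Suppose the split leaves a component $Z\subseteq C$ with $|Z|>|C|/2$. The nodes of $Z$ have pairwise distance at most $\Delta$ in $H_{T+1}$, and hence in every $H_t$. We construct a $K_r$ minor by a separate random experiment.

**Random paths.** For $x,y\in Z$, let $\mu_t(x,y)$ be the distribution of the parent path from $y$ to $x$ in iteration $t$. Here we condition on the fixed history before iteration $t$ and on Step 1 choosing $(x,y)$. Every such path lies in $H_t$ and has length at most $(1+\epsilon)\Delta\le2\Delta$. Let $\Pi_t$ be drawn from $\mu_t(x,y)$ for independent uniform $x,y\in Z$.

Given that history, Step 1 chooses both nodes in $Z$ with probability at least $1/4$, and its path is then distributed as $\Pi_t$. Every node within distance $\delta/2$ of the skeleton is removed. Therefore, for all $z\in H_t$,
$$\Pr[d_{H_t}(z,\Pi_t)\le\delta/2]\le4p_t(z).\tag{4}$$

**Collisions are rare.** Let $Q$ be any path in $H_t$ of length at most $2\Delta$. Greedily mark at most $4\Delta/\delta+1$ of its nodes, so that every node of $Q$ is within $\delta/2$ of a marked node along $Q$. For $i<t$, the path $Q$ also lies in $H_i$. If $\Pi_i$ meets $Q$, it thus comes within $\delta/2$ of a marked node. All marked nodes are present after iteration $t-1$, so (3) and (4) give
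$$\sum_{i<t}\Pr[\Pi_i\text{ meets }Q]\le(4\Delta/\delta+1)\cdot4\cdot2\ln n=\Lambda .$$
Let $\Pi$ be $\Pi_t$ for a uniformly random $t\in\{1,\dots,T\}$. Treating equal indices separately, we see that two independent copies of $\Pi$ meet with probability at most $(2T\Lambda+T)/T^2\le1/(2r^4)$.

**Building the minor.** We use the rounding argument of [BLR10, KL24]. Let $F$ be $K_r$ with each edge subdivided twice, and orient its edges arbitrarily. Map the vertices of $F$ to independent uniform nodes of $Z$. For each edge of $F$, with images $x$ and $y$, independently draw a uniform $t$ and a path from $\mu_t(x,y)$.

Two edges of $F$ with no common endpoint receive independent copies of $\Pi$. There are fewer than $2r^4$ such pairs. So in some outcome, all these pairs of paths are disjoint.

In that outcome, let $V_i$ be the union of the paths of the edges at the $i$-th original vertex of $K_r$. The sets $V_1,\dots,V_r$ are connected and pairwise disjoint. The path of the middle edge between $i$ and $j$ joins $V_i$ to $V_j$. It avoids every other $V_k$ and every other middle path. Shorten it to a minimal path between $V_i$ and $V_j$, and add its interior to $V_i$. This yields a $K_r$ minor of $G$, a contradiction. ∎

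After $P$ halvings no node remains. The algorithm thus succeeds with probability at least $1-1/n$.

### B.3 Total Risk (Proof of Lemma 5)

Fix $v$ and write $w_t=w_t(v)$. Within an iteration, we condition on everything that happens before $Y$ is drawn. Let $q_t$ be the resulting probability that $v$ is removed in iteration $t$. A node is removed at most once, so $\mathbf E[\sum_tq_t]\le1$. By (1), we have $q_t\ge w_t-e^{-B}$.

If $B=\ln L$, this already gives $\mathbf E[\sum_tw_t]\le2$. From now on, assume $B=24s+4\ln(r(h+1))$.

An iteration in which $v$ is present is called

- *near* if $\xi_t\le\delta/2$,
- *middle* if $\delta/2<\xi_t\le1/(\epsilon b)$, and
- *far* otherwise.

Since $\epsilon B\le1$, far iterations have $w_t=0$. They also satisfy $e^{-b\xi_t}\le e^{-1/\epsilon}\le1/L$. In a near iteration, $w_t\ge e^{-B/2}\ge2e^{-B}$, and hence $w_t\le2q_t$. Consequently,
$$\mathbf E\Big[\sum_{\text{near}}e^{-b\xi_t^+}\Big]\le2,\qquad\sum_{\text{far}}e^{-b\xi_t}\le1.\tag{5}$$
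It remains to show that $M:=\mathbf E\big[\sum_{\text{middle}}e^{-b\xi_t}\big]$ is at most $5$.

**The potential.** Whenever $v$ survives an iteration, we create a *record* $(\pi,\chi)$. Its value is $\chi=\xi_t-Y>0$. Its path $\pi$ follows the parents of $f$ from $v$ and stops just before it enters the new supernode. The last node of $\pi$ has $f>\delta+Y$, so $\pi$ has length at most $\chi$.

A record is *alive* as long as $\pi$ lies in the residual graph. The edge from the end of $\pi$ into the supernode is never deleted, because splits only delete edges of the residual graph. Hence the alive records belong to distinct members of $\mathcal N(C)$, where $C$ is the component of $v$. Define
$$\omega(\chi)=\min\{e^{-(1+\epsilon)b\chi},\,e^{-B/4}\},\qquad\Phi=\sum_{\text{alive records}}\omega(\chi).$$
Initially $\Phi=0$. At all times, $\Phi\le\Phi_{\max}:=re^{-B/4}\le1/(h+1)$.

**Loss in an iteration.** A record dies only if some $z\in\pi$ has $f(z)\le\delta+Y$. By Lemma 1, this implies $Y\ge\xi_t-(1+\epsilon)\chi$. The expected loss from this record is therefore at most
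$$e^{-(1+\epsilon)b\chi}\cdot\kappa e^{-b(\xi_t-(1+\epsilon)\chi)}=\kappa e^{-b\xi_t}.$$
It is also at most $1$. An iteration that is not exceptional starts with at most $s$ alive records, so its expected loss is at most $s\kappa e^{-b\xi_t^+}$. The exceptional iterations together lose at most $h\Phi_{\max}$.

**Loss in a split.** By a union bound over the edges of $\pi$, a split kills a record with probability at most $\chi/(P\delta)$. We have $\chi\,\omega(\chi)\le\delta e^{-B/4}$. This is clear for $\chi\le\delta$, and for larger $\chi$ it holds because $\chi e^{-b\chi}$ is decreasing there. Thus all $P$ splits together lose at most $\Phi_{\max}$ in expectation.

**Gain in a middle iteration.** If $Y=y\le\delta/4$, then $v$ survives and gets a record with $\chi=\xi_t-y\ge\delta/4$. Since $\epsilon b\chi\le1$, its weight is $e^{-(1+\epsilon)b\chi}\ge e^{-b\chi}/e$. The expected gain is at least
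$$\int_0^{\delta/4}\kappa be^{-by}\cdot\frac{e^{-b(\xi_t-y)}}{e}\,dy=\frac{\kappa B}{4e}\,e^{-b\xi_t}\ge2s\kappa\,e^{-b\xi_t}.$$

**Conclusion.** We add up all gains and losses and use (5):
$$1\ \ge\ \mathbf E[\Phi_{\text{final}}]\ \ge\ 2s\kappa M-s\kappa(M+3)-(h+1)\Phi_{\max}\ \ge\ s\kappa(M-3)-1 .$$
As $s\kappa\ge1$, it follows that $M\le5$. ∎

### B.4 Cutting Probabilities

Each of the $P$ splits deletes $e$ with probability at most $\ell_e/(P\delta)$. This proves item 1 of Theorem 4.

If $e=\{u,v\}\in G'$ joins two supernodes, then some iteration starts with $e$ in the residual graph and removes exactly one endpoint. Say $f(u)\le f(v)$. Then $Y$ lies in an interval that starts at $f(u)-\delta$ and has length at most $2\ell_e$. By (1), the conditional probability of this is at most
$$2\kappa b\ell_e\,w_t(u)\le4b\ell_e\,(w_t(u)+w_t(v)).$$
Summing over $t$ and applying Lemma 5 gives $56b\ell_e=56B\ell_e/\delta$. This proves item 2 and completes the proof of Theorem 4. ∎

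## Appendix C: Full Analysis of Lemma 6

All distances refer to $G^+$. We first show that a short path cannot cross many supernodes of the same position.

**Lemma 7.** All positions are at most $r-1$. Further, consider a downward forest path that starts at a supernode $Z$ and has only positions at least $j$. Let $E_1,\dots,E_q$ be its members of position exactly $j$, from top to bottom, with $q\ge1$. Then every path in $\mathrm{dom}(Z)$ from $\mathrm{dom}(E_q)$ to $Z$ has length at least $(q-2)\delta/B$.

*Proof.* If $\mathrm{pos}(X)=j$, then $O_1,\dots,O_{j-1}$ are disjoint sets of proper ancestors of $X$, and each meets $\mathrm{bag}(X)$. Hence $j-1\le r-2$.

Along the given forest path, the first $j-1$ stack entries never change, and they were created above $Z$. Their union $O$ thus consists of proper ancestors of $Z$, and $O(E_k)=\mathrm{bag}(E_k)\setminus O$ for every $k$.

When $E_{k+1}$ is processed, the $j$-th stack entry is still $O(E_k)$. Since $\mathrm{pos}(E_{k+1})=j$, this set misses $\mathrm{bag}(E_{k+1})$. By (C1), it also misses all bags further down. So $O(E_1),\dots,O(E_q)$ are pairwise disjoint.

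For each $k\ge2$, a path from $\mathrm{dom}(E_q)$ to $Z$ must leave $\mathrm{dom}(E_k)$. By (C1), it meets a member of $\mathrm{bag}(E_k)$. If the path stays in $\mathrm{dom}(Z)$, this member is not in $O$, so it lies in $O(E_k)$. The path therefore visits at least $q-1$ different supernodes. Each edge between two supernodes has length at least $\delta/B$. ∎

**Distance to the center.** We claim that some $X\in\mathrm{bag}(J(u))$ has $d_X(u)\le12\delta$. If $J(u)=\mathrm{hi}(u)$, take $X=J(u)$. Otherwise, consider the path of length at most $9\delta$ from $u$ to $N(\mathrm{hi}(u))$. It first leaves $\mathrm{dom}(J(u))$ by entering some $X\in\mathrm{bag}(J(u))$. Up to that point it lies in $\mathrm{dom}(X)$, and by (C2) it can be continued to $N(X)$ within $3\delta$. This proves the claim.

It follows that $c(u)$ is within distance $1.1\cdot12\delta\le14\delta$ of $u$ in $\mathrm{dom}(X(u))$.

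**Number of centers.** Let $U$ be the ball of radius $\delta$ around a node $v$, and let $W$ be a supernode of least depth that meets $U$. Since $U$ is connected, (C1) gives $U\subseteq\mathrm{dom}(W)$. Thus, for every $u\in U$ and every ancestor $X$ of $W$,
$$|d_X(u)-d_X(v)|\le\delta.\tag{6}$$
By (C2), we have $d_W(v)\le4\delta$. Let $W^*$ be the highest ancestor of $W$ with $d_{W^*}(v)\le7\delta$. For every $u\in U$, inequality (6) has three consequences:

- $f_W(u)\le5.5\delta$, so $\mathrm{lo}(u)$ is an ancestor of $W$.
- $d_{\mathrm{lo}(u)}(v)\le7\delta$, so $W^*$ is an ancestor of $\mathrm{lo}(u)$.
- $f_{W^*}(u)\le8.8\delta$, so $\mathrm{hi}(u)$ is an ancestor of $W^*$.

Hence the forest path from $\mathrm{hi}(u)$ to $\mathrm{lo}(u)$ contains $W^*$ and lies on the path from the root to $W$.

For $j\le\mathrm{pos}(W^*)$, let $\mathcal P_j$ be the maximal subpath of the path from the root to $W$ that contains $W^*$ and has only positions at least $j$. It does not depend on $u$. If $\mathrm{pos}(J(u))=j$, then the whole forest path from $\mathrm{hi}(u)$ to $\mathrm{lo}(u)$ lies in $\mathcal P_j$.

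Apply Lemma 7 to the part of $\mathcal P_j$ from $\mathrm{hi}(u)$ downward. The node $u\in\mathrm{dom}(W)$ has a path of length at most $9\delta$ to $\mathrm{hi}(u)$ inside $\mathrm{dom}(\mathrm{hi}(u))$. So this part has at most $9B+2$ members of position $j$. In particular, $J(u)$ is among the lowest $9B+2$ members of position $j$ in $\mathcal P_j$.

As $u$ ranges over $U$, the supernode $J(u)$ therefore takes at most $r(9B+2)$ values. Each value leaves fewer than $r$ choices for $X(u)$. Finally, $X(u)$ is an ancestor of $W$, so $c(u)$ is within distance $15\delta$ of $v$ in $\mathrm{dom}(X(u))$. By (C3), this leaves at most $90r$ choices for $c(u)$. Altogether, the nodes of $U$ have at most $90r^3(9B+2)=O(r^4)$ centers. ∎
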